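# The Exact Price of Monotonicity in Instance Specific Bounds for Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relaxation bounds the optimum of every instance, and its bound never rises when candidate elements are deleted. The efficient constant-factor bounds known for submodular maximization come with no such guarantee. We determine what this guarantee costs for monotone submodular maximization under a cardinality constraint $k$, in the value oracle model.

There is a sharp threshold at $\rho^\star=\max_{0\le a\le1}(2-a)^a\approx1.2268$. Consider any relaxation, convex or not, whose value can be efficiently computed within a factor $\rho$. For $\rho\le\rho^\star$, the best integrality gap is $k^{1-\ln\rho/\ln\rho^\star\pm o(1)}$. For $\rho>\rho^\star$, it is the constant $\max_L\Gamma_L/\rho^L$, where $\Gamma_0=1,\ \Gamma_1=e/(e-1),\ \Gamma_2,\dots$ are limits of explicit linear programs. The same constants govern approximation algorithms. In particular, every efficient constant-factor algorithm has an instance on which deleting candidates improves its expected value by more than $22$ percent, and $22$ cannot be replaced by $23$.

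## 1 Introduction

The usual way to learn how far a solution is from optimal is to solve a relaxation. For maximum coverage, a linear program overestimates the optimum by a factor of at most $e/(e-1)$ [1]. Balkanski, Qian and Singer [2] pointed out that the standard extensions of a general submodular function cannot serve this purpose, because they are intractable to maximize. Their method Dual instead examines the function around greedy solutions, and its bound is within a factor $2$ of the optimum. Chakrabarty and Cote [4] later obtained the factor $e/(e-1)$.

These bounds give up a property that every relaxation has. Suppose that the solution must be chosen from a set $X$ of candidates. Shrinking $X$ shrinks the feasible region, so the value of a relaxation cannot rise. A bound built around the greedy solution can rise, since that solution changes.

Two bounds are obviously monotone in $X$. The optimum itself is perfectly tight, but it can only be computed within a factor $e/(e-1)$. The sum of the $k$ largest singleton values can be computed exactly, but it may be $k$ times too large.

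> *How tight can a monotone bound be, if we must be able to compute it?*

**Our contribution.** We determine the trade-off between the accuracy $\rho$ to which a monotone bound can be computed and its gap to the optimum. Let
$$\rho^\star=\max_{0\le a\le 1}(2-a)^a\approx1.2268 .$$
Section 2 defines constants $\Gamma_L$ with $\Gamma_0=1$ and $\Gamma_1=e/(e-1)$, and we prove that $\Gamma_L^{1/L}\to\rho^\star$.

- **Up to the threshold.** For $1\le\rho\le\rho^\star$, the best gap is $k^{1-\ln\rho/\ln\rho^\star\pm o(1)}$ (Theorems 1 and 2).
- **Above the threshold.** For $\rho>\rho^\star$, the infimum of achievable gaps is exactly $\max_{L\ge0}\Gamma_L/\rho^L$ (Theorem 3).
- **Algorithms.** Suppose that deleting candidates may raise an algorithm's expected value by a factor of at most $\rho$. For $\rho<\rho^\star$, no constant approximation is possible. For $\rho>\rho^\star$, the supremum of achievable approximations is exactly $\min_{L\ge1}\rho^{L-1}/\Gamma_L$ (Theorem 4).

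The lower bounds hold for all randomized methods that make polynomially many value queries, and the matching methods run in polynomial time. We do not have a closed form for $\Gamma_L$ when $L\ge2$. We also leave open whether the gap $k^{o(1)}$ at the single point $\rho=\rho^\star$ can be made constant.

### 1.1 Technical overview

The classical $1-1/e$ lower bound hides a valuable set inside a symmetric instance. A valid bound must be large on the symmetric instance because the hidden set might be there. Monotonicity lets us repeat this argument. The hidden set no longer needs to be valuable. It is enough that the method *would report* a large bound if it were given that set as its candidates.

We call a sequence of $L$ such plantings a chain, and $\Gamma_L$ is the largest factor that a chain can gain. Inaccuracy loses a factor $\rho$ per planting, which gives the lower bound $\Gamma_L/\rho^L$. In the instance $|S|^a$ one can hide a copy of the same instance multiplied by $(2-a)^a$, and this is where $\rho^\star$ comes from.

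Finding the best chain is a linear program. Its dual yields $L+1$ continuous objectives such that gradient ascent computes a number between the maxima of any two consecutive ones. A maximum of minima of these quantities, over chains of different lengths, matches the lower bound. To show that $\Gamma_L$ grows no faster than $(\rho^\star+o(1))^L$, we analyze an explicit extension that multiplies its argument by a heavy-tailed random factor.

### 1.2 Related work

**Instance specific bounds.** Besides [2, 4], Zhang, Tang and Tang [20] give data-dependent bounds under a knapsack constraint. Each of these bounds is constructed separately for each instance. Work on sensitivity [14] and consistency [10] does compare related instances, but it measures how the chosen set changes, whereas we constrain how the value changes.

**Continuous extensions.** Calinescu et al. [3] maximize the multilinear extension within a factor $e/(e-1)$. The extension behind the Nemhauser–Wolsey linear program takes exponentially many queries to evaluate [4]. Tractable concave relaxations with constant gap are known for special classes, including coverage functions [1], sums of matroid rank functions [6], threshold potentials [16] and low-degree polynomials [5].

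**Oracle lower bounds.** A single planting is the argument of Nemhauser and Wolsey [15], which Vondrák generalized as the symmetry gap [18]. The closest technique to ours is due to Dughmi and Vondrák [7], who amplify a symmetry gap over many levels to prove polynomial lower bounds for truthful mechanisms. Their levels are connected by incentive constraints, and ours by set inclusion. We also hide sets of unusually low value, as in [11, 17].

**Auxiliary objectives.** Optimizing a weighted average of the objective over several scales goes back to the non-oblivious local search of Filmus and Ward [9]. Gradient and regret versions appear in [12, 19]. Those works use such averages to approximate $f$. We use them to bound other averages of the same kind.

### 1.3 Preliminaries

The function $f:2^N\to\mathbb R_+$ is monotone and submodular, with $f(\emptyset)=0$ and $|N|=n$. For a budget $k\ge1$ and candidates $X\subseteq N$, let $\mathtt{OPT}(f,X)=\max\{f(S):S\subseteq X,\ |S|\le k\}$. A method receives $k$ and $X$, and may query $f$ on any subset of $N$. It is *efficient* if it makes $\mathrm{poly}(n)$ queries. Running times count real arithmetic operations.

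**Definition 1.** A *monotone bound* is a quantity $V(f,X)\ge\mathtt{OPT}(f,X)$, which may depend on $k$, such that $V(f,X)\le V(f,Y)$ whenever $X\subseteq Y$. Its *gap* is the least $\alpha$ such that $V\le\alpha\,\mathtt{OPT}$ on all instances. A method *solves $V$ within $\rho$* if, on each instance, its output lies in $[V,\rho V]$ with probability at least $2/3$.

Let $P(X)=\{x\in[0,1]^N:\operatorname{supp}x\subseteq X,\ \|x\|_1\le k\}$. Any extension $g$ of $f$ with $g(\mathbf 1_S)\ge f(S)$ gives the monotone bound $\sup_{P(X)}g$, whose gap is the integrality gap of $g$.

The multilinear extension is $F(x)=\mathbb E f(R)$, where $R$ contains each $i$ independently with probability $x_i$. Pipage rounding turns any $x\in P(X)$, in polynomial time, into a random feasible set of expected value at least $F(x)$ [1, 3]. Hence $\max_{P(X)}F=\mathtt{OPT}(f,X)$.

For $u\in\mathbb R_+^N$ let $H(u)=F(u\wedge\mathbf 1)$, and let $\nabla H$ be its vector of right derivatives. Thus $\nabla_iH(u)=\mathbb E[f(R+i)-f(R-i)]$ if $u_i<1$, and $\nabla_iH(u)=0$ otherwise. This quantity lies in $[0,f(i)]$ and is nonincreasing in $u$. Therefore $H$ is concave along nonnegative directions, and
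$$y\cdot\nabla H(u+y)\le H(u+y)-H(u)\le y\cdot\nabla H(u)\qquad(u,y\ge0).\tag{1}$$

From now on $a\approx0.5453$ is the maximizer of $(2-a)^a$, and $b=2-a$. Then $\rho^\star=b^a$ and $\ln b=a/b$.

## 2 Chains of Planted Instances

In this section we define the constants $\Gamma_L$ and construct the chains used in the lower bounds.

### 2.1 The chain problem

A function $\Phi(s,t)$ on $\mathbb Z_+^2$, or on a grid $\{0,\dots,M\}^2$, is *diminishing* if $\Phi(0,0)=0$ and its increments in $s$ and in $t$ are nonnegative and nonincreasing in both variables. Equivalently, it is a normalized monotone submodular function of a set that has $s$ elements of one kind and $t$ of another.

**Definition 2.** A *link from $q$ to $p$* is a diminishing $\Phi$ with $\Phi(s,0)=q(s)$, $\Phi(0,t)=p(t)$, and
$$\Phi(1,t)-p(t)\le p(t)-p(t-1)\qquad(t\ge1).\tag{2}$$
A *chain of length $L$* consists of $p_0,\dots,p_L$ and links $\Phi_j$ from $p_j$ to $p_{j+1}$.

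Here $s$ counts planted elements and $t$ counts ordinary ones. Condition (2) says that one planted element adds no more than the last ordinary element did. Every link satisfies
$$q(s)\le\Phi(s,t)\le p(t)+s\,\big(p(t)-p(t-1)\big)\le(1+s/t)\,p(t)\qquad(t\ge 1).\tag{3}$$

**Definition 3.** For an integer $K\ge2$, let $\Gamma_{L,K}$ be the maximum of $p_0(K)$ over chains of length $L$ with $p_L(K)\le1$, on the grid with $M=K^{L+1}$. Let $\Gamma_L=\limsup_{K\to\infty}\Gamma_{L,K}$. We set $\Gamma_{0,K}=\Gamma_0=1$.

Each $\Gamma_{L,K}$ is the value of a finite linear program, and (3) gives $\Gamma_{L,K}\le2^L$. Section 5.1 shows that the limit superior is a limit.

### 2.2 Warm-up: a single link

**Proposition 1.** $\Gamma_1=e/(e-1)$.

*Proof.* By (3), $q(K)-p(t-1)\ge(1+1/K)(q(K)-p(t))$. Hence $p(K)\ge(1-(1+1/K)^{-K})\,q(K)$. The link $\Phi(s,t)=1-(1-s/K)^+(1+1/K)^{-t}$ attains equality. ∎

### 2.3 A self-similar chain

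For $\theta\in(0,1]$, a link on $\mathbb Z_+^2$ is *$\theta$-blind* if $\Phi(s,t)=p(s+t)$ whenever $s\le\theta t$.

**Lemma 1.** *For each $\theta\in(0,1]$ there is a $\theta$-blind link from $r_\theta s^a$ to $t^a$, where $r_\theta\to\rho^\star$ as $\theta\to0$. Consequently $\Gamma_L\ge(\rho^\star)^L$.*

*Proof.* On $\mathbb R_+^2$, set $\Phi^\circ(0,0)=0$ and
$$\Phi^\circ(s,t)=\begin{cases}t^a+a\,s\,t^{a-1},&t\ge bs,\\ b^as^a+a\,b^{a-2}\,t\,s^{a-1},&t\le bs.\end{cases}$$
Since $a+b=2$, the two pieces have equal values and equal $t$-derivatives on $t=bs$. Both are homogeneous of degree $a$, so their $s$-derivatives also agree there, by Euler's identity. On the two pieces, $(\Phi^\circ_{ss},\Phi^\circ_{st},\Phi^\circ_{tt})$ equals, respectively,
$$a(a-1)\big(0,\ t^{a-2},\ t^{a-3}(t-bs)\big)\quad\text{and}\quad a(a-1)\big(b^{a-1}s^{a-3}(bs-t),\ (bs)^{a-2},\ 0\big).$$
All of these entries are nonpositive.

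Let $\xi=1+(1-a)\theta$ and define
$$\Phi(s,t)=\begin{cases}(s+t)^a,&s\le\theta t,\\ (1+\theta)^{a-1}\,\xi\,\Phi^\circ(s/\xi,t),&s\ge\theta t.\end{cases}$$
We have $b\theta\le\xi$, so the first piece of $\Phi^\circ$ applies on $s=\theta t$. At $(\theta,1)$, both formulas have value $(1+\theta)^a$ and $s$-derivative $a(1+\theta)^{a-1}$. By homogeneity, $\Phi$ is continuously differentiable away from the origin, and it is continuous at the origin.

The partial derivatives of $\Phi$ are nonincreasing in both variables. They tend to $0$ along rays, so they are nonnegative. Thus $\Phi$ is diminishing on $\mathbb Z_+^2$. Condition (2) holds because
$$\Phi(1,t)-t^a\le\Phi_s(0,t)=at^{a-1}\le t^a-(t-1)^a.$$
Finally, $\Phi(s,0)=r_\theta s^a$ with $r_\theta=b^a\big(\xi/(1+\theta)\big)^{1-a}$. The multiples $r_\theta^{-j}\Phi$ form a chain with $p_0(K)/p_L(K)=r_\theta^L$. ∎

We will need to limit the increments and the values of a chain.

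**Lemma 2.** *Let $\Phi$ be a link from $q$ to $p$.*

1. *The function $\Phi^\flat(s,t)=\min_{s'\le s,\,t'\le t}\{\Phi(s',t')+(s-s')+(t-t')\}$ is a link from $\min\{s,q(s)\}$ to $\min\{t,p(t)\}$, and its increments are at most $1$.*
2. *If $\Phi$ is $\theta$-blind and $q\ge p$, then $\Phi^\flat$ is $\theta$-blind.*
3. *For $c>0$, the function $\min\{\Phi,c\}$ is a link from $\min\{q,c\}$ to $\min\{p,c\}$.*

*Proof.* If $g$ is normalized, monotone and submodular, then so are $\min\{g,c\}$ and $S\mapsto\min_{T\subseteq S}\{g(T)+|S\setminus T|\}$. The latter has marginals at most $1$ [8]. Hence both new functions are diminishing. The expression minimized in $\Phi^\flat$ is concave in each of $s'$ and $t'$, so its minimum is at a corner. This gives the stated values on the axes.

To check (2), let $\bar\Phi\le\Phi$ be either new function, and let $\bar p=\bar\Phi(0,\cdot)$. If $\bar p(t)=p(t)$, then the left side of (2) has not increased and the right side has not decreased. Otherwise, either $\bar p(t)=t$ and the right side is $1$, or $\bar p(t)=c$ and the left side is $0$.

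For part 2, let $s\le\theta t$ and $m=s+t$. At all four corners, $\Phi(s',t')\ge p(s'+t')$. The concave function $z\mapsto p(z)+m-z$ is at least $\min\{m,p(m)\}$ for $0\le z\le m$. One of the corners $(0,0)$ and $(s,t)$ attains this value. ∎

## 3 Lower Bounds from Chains

We prove the lower bound for a slightly more general object, which also covers algorithms.

**Definition 4.** A *ladder of height $L$* consists of quantities $U_0=\mathtt{OPT},U_1,\dots,U_L$, each nondecreasing in $X$, and methods $\mathcal A_0,\dots,\mathcal A_{L-1}$. On each instance, the output of $\mathcal A_j$ lies in $[U_j,U_{j+1}]$ with probability at least $2/3$. The gap of the ladder is the gap of $U_L$.

A monotone bound $V$ with gap $\alpha$ that is solved within $\rho$ gives a ladder with gap $\alpha\rho^L$: take $U_j=\rho^jV$ for $j\ge1$.

**The instances.** Fix a chain on $\mathbb Z_+^2$ with increments at most $1$, and a number $0<c\le p_0(k)$. Note that $c\le k$. Let $d\ge2$ be an integer for which one of the following holds.

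- **(A)** For some integer $M\le d/2$, every $p_j(M)\ge c$.
- **(B)** Every link is $\theta$-blind, and $2/d+2^{-\theta}\le1$.

Let $n=2k^2d^L$. Choose uniformly random nested sets $X_0\subset\dots\subset X_L\subset N$ with $|X_j|=kd^j$. For an integer $\beta\ge1$, put $B_j=(j+2)\beta$ and define
$$\tilde p_j(m)=\min\{m,B_j\}+p_j\big((m-B_j)^+\big),$$
$$\Psi_j(s,t)=\begin{cases}\tilde p_{j+1}(s+t),&s\le B_j,\\ B_j+\min\{t,\beta\}+\Phi_j\big(s-B_j,(t-\beta)^+\big),&s\ge B_j.\end{cases}$$
The two cases agree at $s=B_j$. Since increments are at most $1$, the function $\tilde p_j$ is concave and $\tilde p_j\ge p_j$.

Given $j$ and a set $S$, write $s=|S\cap X_j|$, $t=|S\cap(X_{j+1}\setminus X_j)|$ and $z=|S\setminus X_{j+1}|$. Define
$$f_j(S)=\min\{c,\ \tilde p_j(|S\cap X_j|)+|S\setminus X_j|\},\qquad h_j(S)=\min\{c,\ \Psi_j(s,t)+z\},$$
the first for $j\le L$ and the second for $j<L$. Set $h_L=f_L$.

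**The analysis.** We first check that these functions are submodular (Lemma 3). We then show that $h_j$ looks like $f_j$ to a method given $X_j$, and like $f_{j+1}$ to a method given $X_{j+1}$ (Lemma 4). This lets us carry the value $c$ up the ladder (Lemma 5).

**Lemma 3.** *The functions $f_j$ and $h_j$ are monotone and submodular.*

*Proof.* For $f_j$, this follows because $\tilde p_j$ is concave and nondecreasing. For $h_j$, it suffices to show that $\Psi_j$ is diminishing. Within each of its two regions, the increments are nonnegative and nonincreasing, because those of $\Phi_j$ are at most $1$. It remains to compare the $s$-increments on the two sides of $s=B_j$.

If $t\le\beta$, the increment on the left is $1$. If $t=\beta+\tau$ with $\tau\ge1$, the increment on the left is $p_{j+1}(\tau)-p_{j+1}(\tau-1)$, and the one on the right is $\Phi_j(1,\tau)-p_{j+1}(\tau)$. The required inequality is (2). ∎

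**Lemma 4.** *Fix $S\subseteq N$ and $j<L$. Then*
$$\Pr[h_j(S)\ne f_j(S)\mid X_j]\le2^{-\beta}\quad\text{and}\quad\Pr[h_j(S)\ne f_{j+1}(S)\mid X_{j+1}]\le2^{-\beta}.$$

*Proof.* Let $R$ be a uniformly random subset of prescribed size, with density at most $1/(2M)$ in some universe. For a fixed subset $S'$ of that universe,
$$\Pr\big[\,|S'\cap R|>\beta\text{ and }|S'\setminus R|<M\,\big]\le\binom{M+\beta}{\beta+1}(2M)^{-\beta-1}\le2^{-\beta}.\tag{4}$$
Indeed, this event puts $\beta+1$ of the first $\min\{|S'|,M+\beta\}$ elements of $S'$ in $R$, and the binomial coefficient is at most $M^{\beta+1}$.

If $t\le\beta$, then $\Psi_j(s,t)=\tilde p_j(s)+t$, so $h_j(S)=f_j(S)$. If $z\ge k$, both values equal $c$. Given $X_j$, the set $X_{j+1}\setminus X_j$ is uniform in $N\setminus X_j$ with density at most $1/(2k)$. The first claim is therefore (4) with $M=k$.

Given $X_{j+1}$, the set $X_j$ is uniform in $X_{j+1}$ with density $1/d$. If $s\le B_j$, then $h_j(S)=f_{j+1}(S)$ by definition. Under (A), both values equal $c$ when $t\ge M$, so (4) gives the second claim.

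Under (B), suppose that $B_j<s\le\beta+\theta t$. Then $0<s-B_j\le\theta(t-\beta)$, and blindness gives $\Psi_j(s,t)=\tilde p_{j+1}(s+t)$. So the two values can differ only if $s-\theta t>\beta$. Exponential moments of a sum sampled without replacement are at most those with replacement [13, Theorem 4]. Hence $\mathbb E\,2^{s-\theta t}\le(2/d+2^{-\theta})^{s+t}\le1$, and Markov's inequality completes the proof. ∎

**Lemma 5.** *Suppose that the methods of a ladder of height $L$ make at most $Q\ge1$ queries on instances with these values of $n$ and $k$. Then its gap on such instances is at least*
$$\frac{c}{p_L(k)+O(L\log(2LQ))}.$$

*Proof.* Let $\delta=1/(5L)$. By taking medians, we may assume that each method errs with probability at most $\delta$ and makes at most $Q'=O(Q\log(2L))$ queries. Set $\beta=\lceil\log_2(Q'/\delta)\rceil$.

For each $j<L$, run $\mathcal A_j$ with the same coins on the three instances that appear in
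$$U_j(h_j,X_{j+1})\le\mathcal A_j(h_j,X_{j+1})=\mathcal A_j(f_{j+1},X_{j+1})=\mathcal A_j(h_{j+1},X_{j+1})\le U_{j+1}(h_{j+1},X_{j+1}).$$
Each inequality fails with probability at most $\delta$. The coins and $X_{j+1}$ determine all queries of the middle run, since $f_{j+1}$ depends only on $X_{j+1}$. By Lemma 4, each equality therefore fails with probability at most $Q'2^{-\beta}\le\delta$. So all $4L$ relations hold for some outcome.

Monotonicity gives $U_j(h_j,X_j)\le U_j(h_j,X_{j+1})$. Combining these relations,
$$U_L(f_L,X_L)\ge U_0(h_0,X_0)=h_0(X_0)=c.$$
On the other hand, $\mathtt{OPT}(f_L,X_L)\le p_L(k)+B_L$. ∎

**Theorem 1.**

1. *Every ladder of height $L$ with efficient methods has gap at least $\Gamma_L$. Hence a monotone bound that is efficiently solved within $\rho$ has gap at least $\sup_{L\ge0}\Gamma_L/\rho^L$.*
2. *Let $1\le\rho\le\rho^\star$ and $\varepsilon>0$. For all large $k$, such a bound has gap at least $k^{1-\ln\rho/\ln\rho^\star-\varepsilon}$ on instances with budget $k$ and $n=k^{O_\varepsilon(1)}$.*

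*Proof.* For part 1, let $k=K$. Scale an optimal chain for $\Gamma_{L,K}$ so that $p_0(K)=K$, and apply Lemma 2(1). Afterwards $p_0(K)=K$ and $p_L(K)\le K/\Gamma_{L,K}$.

By (3), $p_{j+1}(K^{j+2})\ge p_j(K^{j+1})/(1+1/K)$. Thus every $p_j(M)$ is at least $c=K(1+1/K)^{-L}$. Cap the chain at $c$ using Lemma 2(3). Each link now equals $c$ when $s=M$ or $t=M$, so it extends to a link on $\mathbb Z_+^2$ with value $c$ outside the grid.

Condition (A) holds with $d=2M$. For fixed $L$, both $n$ and $Q$ are polynomial in $K$. By Lemma 5, the gap is at least
$$\frac{K(1+1/K)^{-L}}{K/\Gamma_{L,K}+O(\log K)},$$
whose limit superior is $\Gamma_L$.

For part 2, fix $\theta$ so that $r=r_\theta>1$ is close to $\rho^\star$, and let $L=\lceil\log_rk\rceil$. Take the chain $p_j(m)=k^{1-a}r^{-j}m^a$ from Lemma 1 and apply Lemma 2(1). Then $p_0(k)=k$ and $p_L(k)\le1$. By Lemma 2(2), condition (B) holds with a constant $d$, so $n=k^{O(1)}$. Lemma 5 with $c=k$ shows that the gap $\alpha$ satisfies $\alpha\rho^L=\Omega(k/\log^2k)$. Hence $\alpha=\Omega(k^{1-\ln\rho/\ln r}/\log^2k)$. ∎

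Theorem 1 has a consequence for the methods of [2, 4]. Let $Z$ be an efficient deterministic bound with constant gap, and let $1\le\rho<\rho^\star$. Then $Z(f,X)>\rho Z(f,Y)$ for some $f$, $k$ and $X\subset Y$. Otherwise $V(f,Y)=\max_{X\subseteq Y}Z(f,X)$ would be a monotone bound with constant gap, and $\rho Z$ would solve it within $\rho$.

## 4 A Relaxation That Reaches the Threshold

In this section we construct an extension with constant gap that can be solved within any given factor above $\rho^\star$. Let $\mu=\max_{i\in X}f(i)$, so that $\mu\le\mathtt{OPT}\le k\mu$. We assume $\mu>0$, since otherwise all of our bounds are $0$.

### 4.1 Gradient ascent

All of our methods use functions $G,G^+$ and a vector field $v$ that satisfy
$$G(y)\le G^+(x)+(y-x)\cdot v(x)\qquad\text{for all }x,y\in[0,1]^N.\tag{5}$$
We work only with the coordinates in $X$. In each application, for $x\in P(X)$, the quantities $G^+(x)$ and $v_i(x)$ are expectations of random variables of magnitude $O(n\mu)$ that can be sampled in polynomial time.

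> **Method 1: Ascent**
>
> **Input:** $G^+$, $v$, candidates $X$, accuracy $\eta$
>
> 1. Set $x^1=0$ and $\Delta=\eta\mu/4$.
> 2. For $i=1,\dots,I$:
>    - compute sample averages $\hat g^i$ and $\hat v^i$ with $|\hat g^i-G^+(x^i)|\le\Delta$ and $\|\hat v^i-v(x^i)\|_1\le\Delta$;
>    - let $x^{i+1}$ be the Euclidean projection of $x^i+\zeta\hat v^i$ onto $P(X)$.
> 3. Return $Z=\max_i\hat g^i+3\Delta$ and a point $x=x^i$ that attains this maximum.

**Lemma 6.** *For every fixed $\eta>0$ and suitable $I$ and $\zeta$, Method 1 runs in polynomial time. With any desired constant probability less than $1$, it returns $Z$ and $x\in P(X)$ such that*
$$\max_{P(X)}G\le Z\le G^+(x)+\eta\mu.$$

*Proof.* We use Zinkevich's regret analysis [21]. Let $\Lambda=O(n^{3/2}\mu)$ bound every $\|\hat v^i\|_2$. Take $I=\lceil n\Lambda^2/\Delta^2\rceil$ and $\zeta=\sqrt{n/I}/\Lambda$. By Hoeffding's inequality, polynomially many samples make all the estimates accurate.

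For $y\in P(X)$, the projection step gives
$$2\zeta\,(y-x^i)\cdot\hat v^i\le\|y-x^i\|_2^2-\|y-x^{i+1}\|_2^2+\zeta^2\Lambda^2.$$
So the average of $(y-x^i)\cdot\hat v^i$ is at most $\Lambda\sqrt{n/I}\le\Delta$. Averaging (5) over the points $x^i$ gives $G(y)\le Z$. The other inequality follows from the accuracy of $\hat g^i$. ∎

### 4.2 The rescaled extension

Fix $\varepsilon\in(0,1]$, and let $T>0$ be random with $\Pr[T>t]=(1+t^\varepsilon)^{-1-1/\varepsilon}$. We define
$$G(x)=\mathbb E\,H(Tx).$$
The density of $\ln T$ is $\omega(\tau)=(1+\varepsilon)e^{\varepsilon\tau}(1+e^{\varepsilon\tau})^{-2-1/\varepsilon}$, which satisfies $e^\tau\omega(\tau)=\omega(-\tau)$. It follows that $\mathbb ET=1$ and $\mathbb E\min\{T,1\}=2\Pr[T>1]=2^{-1/\varepsilon}$. Since $H$ is concave and nondecreasing along rays,
$$2^{-1/\varepsilon}F(x)\le G(x)\le F(x)\qquad(x\in[0,1]^N).\tag{6}$$

**Lemma 7.** *Inequality (5) holds with $G^+=(\rho^\star+C\varepsilon)G$, where $C$ is an absolute constant, and with a field $v$ that can be sampled as Method 1 requires.*

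*Proof.* Let
$$\kappa(\tau)=-\frac{\omega'(\tau)}{\omega(\tau)}=-\varepsilon+(1+2\varepsilon)\frac{e^{\varepsilon\tau}}{1+e^{\varepsilon\tau}}.$$
Then $-\varepsilon<\kappa<1+\varepsilon$ and $0\le\kappa'\le\varepsilon$. For a bounded smooth weight $w$ with bounded derivative, write
$$G_w(x)=\int H(e^\tau x)\,w\,\omega\,d\tau,\qquad\nabla G_w(x)=\int\nabla H(e^\tau x)\,e^\tau w\,\omega\,d\tau.$$
Thus $G=G_1$. When $w\ge0$, the field $\nabla G_w$ is nonincreasing and $G_w$ satisfies (1). Since $H$ is bounded and $\omega$ vanishes at $\pm\infty$, integration by parts gives
$$x\cdot\nabla G_w(x)=G_{\kappa w-w'}(x).\tag{7}$$

Let $\varphi=1+\varepsilon-\kappa>0$. For $y,z\ge0$ and $u=y+z$,
$$\begin{aligned}G(y)&\le G(u)-z\cdot\nabla G(u)\\&=G_{1-\kappa}(u)+y\cdot\nabla G(u)\\&\le G_\varphi(u)+y\cdot\nabla G(z)\\&\le G_\varphi(z)+y\cdot\nabla G_{1+\varphi}(z).\end{aligned}$$
The first and last steps use (1), and the equality uses (7). The third step uses $H\ge0$ and $z\le u$.

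Take $z=bx$ and $v(x)=\nabla G_{1+\varphi}(bx)$. To sample $v$, draw $\tau=-\ln T$, which has density $e^\tau\omega(\tau)$, and sample $(1+\varphi(\tau))\nabla H(e^\tau bx)$.

It remains to bound $G_\varphi(bx)+x\cdot v(x)$. By (7), this equals $G_\chi(bx)$, where
$$\chi=\varphi+\frac{\kappa(1+\varphi)+\kappa'}{b}=1-\kappa+\frac{\kappa(2-\kappa)}b+O(\varepsilon).$$
Also, $\omega(\tau)/\omega(\tau+\ln b)=\exp\int_\tau^{\tau+\ln b}\kappa=b^{\kappa(\tau)}+O(\varepsilon)$. Both error terms are uniform in $\tau$. Hence
$$\chi(\tau)\,\omega(\tau)\le\big(\psi(\kappa(\tau))+C\varepsilon\big)\,\omega(\tau+\ln b),\qquad\text{where}\quad\psi(\kappa)=b^\kappa\Big(1-\kappa+\frac{\kappa(2-\kappa)}b\Big).$$
The function $\psi$ is log-concave on the interval where it is positive. We have $\psi(a)=b^a$ and $(\ln\psi)'(a)=\ln b-a/b=0$, so $\psi\le\rho^\star$ everywhere. Multiplying by $H(e^{\tau+\ln b}x)\ge0$ and integrating gives $G_\chi(bx)\le(\rho^\star+C\varepsilon)G(x)$. ∎

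**Theorem 2.**

1. *For every $r>\rho^\star$, some extension with constant gap can be solved within $r$ in polynomial time.*
2. *$\lim_{L\to\infty}\Gamma_L^{1/L}=\rho^\star$.*
3. *For $1\le\rho\le\rho^\star$ and $\delta>0$, some monotone bound with gap $O(k^{1-\ln\rho/\ln\rho^\star+\delta})$ can be solved within $\rho$ in polynomial time.*

*Proof.* Choose $\varepsilon$ with $\rho^\star+C\varepsilon<r$, and let $V_r=2^{1/\varepsilon}\max_{P(X)}G$. By (6), this is a monotone bound with gap at most $2^{1/\varepsilon}$. Since $\mu\le V_r$, Lemmas 6 and 7 with a small enough $\eta$ solve it within $r$.

Theorem 1 now gives $\Gamma_L\le2^{1/\varepsilon}r^L$ for all $L$. Together with Lemma 1, this proves part 2.

For part 3, let $\mathtt{TOP}(f,X)$ be the largest sum of at most $k$ singleton values in $X$. This monotone bound has gap at most $k$ and can be computed exactly. With $\ell=\ln\rho/\ln r$, the monotone bound $V_r^{\ell}\,\mathtt{TOP}^{1-\ell}$ has gap $O(k^{1-\ell})$ and can be solved within $r^\ell=\rho$. Take $r$ close to $\rho^\star$. ∎

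The threshold stays the same if the extension is required to be concave. The right side of (5) is affine in $y$, so (5) also holds with the least concave majorant of $G$ on its left. That majorant lies between $G$ and $G^+$, and the same run of Method 1 solves it.

## 5 The Optimal Trade-off

The gap in Theorem 2(1) is constant but need not be optimal. In this section we match Theorem 1 at every $\rho>\rho^\star$.

### 5.1 The dual of the chain problem

**Lemma 8.** *Fix $L\ge1$ and $K$. There are functions $G^L_0=F,\ G^L_1,\dots,\ G^L_L=\Gamma_{L,K}F$ on $[0,1]^N$ such that each pair $(G,G^+)=(G^L_j,G^L_{j+1})$ satisfies (5) and the sampling requirement of Method 1.*

*Proof.* Let $\mathcal D$ be the polyhedral cone of diminishing functions on the grid, and let
$$e_t(\Phi)=\Phi(1,t)-2\Phi(0,t)+\Phi(0,t-1).$$
The chain problem maximizes $\Phi_0(K,0)$ over $\Phi_0,\dots,\Phi_{L-1}\in\mathcal D$, subject to
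$$\Phi_j(\cdot,0)=\Phi_{j-1}(0,\cdot),\qquad e_t(\Phi_j)\le0,\qquad\Phi_{L-1}(0,K)\le1.$$
By strong duality, there are optimal multipliers for these constraints: linear functionals $\lambda_1,\dots,\lambda_{L-1}$ for the equalities, and numbers $\nu_{j,t}\ge0$ for the middle inequalities. The last constraint is the only inhomogeneous one, so its multiplier is $\Gamma_{L,K}$.

Put $\lambda_0(p)=p(K)$ and $\lambda_L(p)=\Gamma_{L,K}\,p(K)$. Dual feasibility states that, for all $\Phi_0,\dots,\Phi_{L-1}\in\mathcal D$,
$$\sum_{j<L}\Big[\lambda_j(\Phi_j(\cdot,0))-\lambda_{j+1}(\Phi_j(0,\cdot))-\sum_{t=1}^M\nu_{j,t}\,e_t(\Phi_j)\Big]\le0.$$
Setting all but one of the $\Phi_j$ to zero shows that each bracket is nonpositive on $\mathcal D$.

Let $G^L_j(x)$ be the value of $\lambda_j$ on the sequence $t\mapsto H(tx/K)$. Given $x,y\in[0,1]^N$, the function $\Phi(s,t)=H((sy+tx)/K)$ belongs to $\mathcal D$. By (1),
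$$e_t(\Phi)\le\tfrac1K(y-x)\cdot\nabla H(tx/K).$$
The $j$th bracket therefore gives (5) with $v(x)=\frac1K\sum_t\nu_{j,t}\nabla H(tx/K)$. All the multipliers depend only on $L$ and $K$, so the sampling requirement holds. ∎

We write $W^L_j=\max_{P(X)}G^L_j$ and $W^0_0=\mathtt{OPT}$. These quantities are nondecreasing in $X$, and
$$W^L_0=\mathtt{OPT},\qquad W^L_L=\Gamma_{L,K}\,\mathtt{OPT}.\tag{8}$$
By Lemma 6, the quantities $U_j=W^L_j+j\eta\mu$ form a ladder with gap at most $\Gamma_{L,K}+L\eta$. Theorem 1 gives $\Gamma_L\le\Gamma_{L,K}$ for every $K$. Hence $\Gamma_L=\inf_K\Gamma_{L,K}=\lim_K\Gamma_{L,K}$.

### 5.2 The main method

Duality does not control the gaps of the intermediate quantities $W^L_j$. We control them by taking a minimum over ladders of different heights. For parameters $\sigma$, $J$ and $K$, define
$$V=\max_{0\le j\le J}\ \sigma^{-j}\min_{j\le L\le J}W^L_j.\tag{9}$$

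> **Method 2: Ladders**
>
> **Input:** $f$, $k$, candidates $X$, parameters $\sigma,J,K,\eta$
>
> 1. For $0\le j<L\le J$, run Method 1 on $(G^L_j,G^L_{j+1})$ to obtain $Z^L_j$ and $x^L_j$.
> 2. Return $Z=\max_{0\le j<J}\ \sigma^{-j}\min_{j<L\le J}Z^L_j$.

**Theorem 3.** *Let $\rho>\rho^\star$ and $\alpha(\rho)=\max_{L\ge0}\Gamma_L/\rho^L$. For every $\varepsilon>0$, some monotone bound with gap at most $\alpha(\rho)+\varepsilon$ can be solved within $\rho$ in polynomial time. No monotone bound with gap less than $\alpha(\rho)$ can be efficiently solved within $\rho$.*

*Proof.* The second claim is Theorem 1. By Theorem 2(2), the function $\alpha$ is locally a maximum of finitely many terms on $(\rho^\star,\infty)$. It is therefore finite and continuous there.

Choose $\sigma\in(\rho^\star,\rho)$ and $0<\eta\le\rho-\sigma$. Choose $J$ with $\Gamma_J<\sigma^J$. Then choose $K$ so that $\Gamma_{J,K}\le\sigma^J$ and $\Gamma_{L,K}\le(1+\eta)\Gamma_L$ for all $L\le J$.

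The quantity $V$ in (9) is nondecreasing in $X$. By (8), its term with $j=0$ equals $\mathtt{OPT}$. Its $j$th term is at most $\sigma^{-j}\Gamma_{j,K}\mathtt{OPT}$, by taking $L=j$. So $V$ is a monotone bound with gap at most $(1+\eta)\alpha(\sigma)$, and omitting the term with $j=J$ does not change it.

With probability at least $2/3$, every run of Method 1 satisfies $W^L_j\le Z^L_j\le W^L_{j+1}+\eta\mu$. The left inequalities give $Z\ge V$. The right inequalities give
$$Z\le\sigma\max_{0\le j<J}\sigma^{-(j+1)}\min_{j+1\le L\le J}W^L_{j+1}+\eta\mu\le(\sigma+\eta)V\le\rho V.$$
Take $\sigma$ close enough to $\rho$. ∎

### 5.3 Approximation algorithms

Let $u(f,X)$ be the expected value of the feasible set that an algorithm returns. We call the algorithm *$\rho$-monotone* if $u(f,X)\le\rho\,u(f,Y)$ whenever $X\subseteq Y$. Define
$$\gamma(\rho)=\sup_{L\ge1}\Gamma_L/\rho^{L-1}.$$
By Theorem 2(2), this is infinite for $\rho<\rho^\star$, and it is finite and continuous for $\rho>\rho^\star$.

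**Theorem 4.** *If an efficient $\rho$-monotone algorithm guarantees $u\ge\mathtt{OPT}/\gamma$ for a constant $\gamma$, then $\gamma\ge\gamma(\rho)$. Conversely, for $\rho>\rho^\star$ and any $\gamma>\gamma(\rho)$, some polynomial-time $\rho$-monotone algorithm has this guarantee.*

*Proof.* For the first claim, let $V(f,Y)=\gamma\max_{X\subseteq Y}u(f,X)$. This is nondecreasing in $Y$, and
$$\mathtt{OPT}\le\gamma u\le V\le\rho\gamma u,\qquad V\le\gamma\,\mathtt{OPT}.$$
The value of one run has variance at most $u\cdot\mathtt{OPT}\le\gamma u^2$. A rescaled average of $O(\gamma/\varepsilon^2)$ runs therefore gives an estimate $\hat u\in[u,(1+\varepsilon)u]$ with probability at least $2/3$.

Let $\sigma=(1+\varepsilon)\rho$. The quantities $U_j=(1+\varepsilon)\sigma^{j-1}V$ for $j\ge1$, together with the outputs $\mathcal A_j=\sigma^j\gamma\hat u$, form a ladder. Theorem 1 gives $(1+\varepsilon)\sigma^{L-1}\gamma\ge\Gamma_L$ for every $L\ge1$. Let $\varepsilon\to0$.

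For the converse, run Method 2 with parameters chosen as in the proof of Theorem 3. Taking $L=j+1$ in its output and using Lemma 6, we get
$$Z\le(1+\eta)\,\gamma(\sigma)\max_{j<J}F(x^{j+1}_j)+\eta\mu.$$
Round each $x^{j+1}_j$ polynomially many times. Let $S$ be the best of the resulting sets and the singletons in $X$. Feasible values lie in $[0,k\mu]$, so with high probability
$$\max_{j<J}F(x^{j+1}_j)\le f(S)+\eta\mu\le(1+\eta)f(S).$$
In that case $Z\le\gamma'f(S)$, where $\gamma'=(1+\eta)^2\gamma(\sigma)+\eta$.

The algorithm returns $S$ with probability $Z/(\gamma'f(S))$, clipped to $[0,1]$, and otherwise returns $\emptyset$. Make the total failure probability of the estimation and rounding steps at most $\eta/\gamma'$. Then, with $V$ as in (9),
$$(1-\eta)\,V\le\gamma'u\le(\sigma+2\eta)\,V.$$
The algorithm is thus $\frac{\sigma+2\eta}{1-\eta}$-monotone, and $u\ge(1-\eta)\mathtt{OPT}/\gamma'$. Choose $\sigma<\rho$ with $\gamma(\sigma)<\gamma$, and then take $\eta$ small enough. ∎
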